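# The Adversarial Distance of Anomalous-Dispersion Fiber with Launch Tolerance Becomes Radial at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Schrödinger channel on the real line is studied, with anomalous dispersion, a fixed fiber length, and energy-limited adversarial noise of unrestricted bandwidth. The distance between two input waveforms is the least noise energy that makes their outputs identical. The launched waveform is allowed a worst-case error whose relative size is arbitrarily small but fixed. The high-power limit of the normalized distance is determined exactly for every pair of finite-energy pulse shapes, and it depends only on their energies. Consequently, for a fixed finite-dimensional signal space, a fixed signal-to-noise ratio SNR and any fixed positive launch tolerance, a zero-error constellation has at most $\lceil\sqrt{\mathrm{SNR}}/2\rceil$ points at high power, whatever the dimension. No such collapse occurs under normal dispersion. The proof is constructive: the signal is steered into a synchronized soliton collision, where a negligible perturbation moves almost all of its energy onto a universal set of eigenvalues.

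## I. Introduction

In a linear channel that conserves energy, two waveforms that start far apart stay far apart. A designer can therefore separate signals in every dimension of the signal space. The noiseless optical fiber is also invertible and conserves energy, but it is nonlinear. It is a basic question how many dimensions remain usable when noise is present and the power is large.

For Gaussian noise, this question has mostly been studied in discretized models. The capacity per sample of the split-step model is at most $\log(1+\mathrm{SNR})$ [1]. In [2], energy was found to be the only degree of freedom that survives at high power in a discrete split-step model. That conclusion is sensitive to the discretization, since a pre-log of at least $1/2$ is achievable when the number of segments tends to infinity [3]. The undiscretized equation is integrable [4]. Its infinitely many conserved quantities suggest that much more than energy survives, and nonlinear frequency-division multiplexing uses them to carry data [5].

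Rafie Borujeny and Kschischang [6] proposed a geometric approach. They treat the noise as the control signal of an adversary and define the distance between two inputs as the least noise energy that confuses them. For the nondispersive per-sample channel, they showed that phase is lost at high power and the distance approaches the *radial distance* $(|x_1|-|x_2|)^2/4L$, where $L$ is the fiber length. They left open whether the distance can be found for the full nonlinear Schrödinger equation, and whether this framework can give capacity estimates.

This paper answers both questions in one regime: anomalous dispersion, as in standard fiber at 1550 nm, at high power and with an arbitrarily small launch tolerance. The distance again becomes radial, but now the radius is the $L^2$ norm of the entire waveform. Pulse shape, timing and the nonlinear spectrum can all be erased with noise energy that is a vanishing fraction of the signal energy. We use no discretization, loss or filtering, and the receiver observes the output exactly. We also show that the effect is absent without nonlinearity, without dispersion, and under normal dispersion.

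The proof draws on several known ideas. Synchronized soliton collisions are described in [7]. Their peaks can approach a universal profile [8]–[10], a phenomenon recently characterized through the transmission coefficient [11]. Different soliton spectra can also produce the same limiting field [12]. Approximating pulses by soliton ensembles goes back to [13], and the eigenvalue density of a rectangular pulse is that of the condensate in [14], [15]. We also use Frostman shifts of Blaschke products [16] and their relation to rank-one perturbations [17]. What is new here is the use of a Frostman shift at a collision to rewrite the spectrum, and the resulting exact control cost. Global controllability results such as [18], [19] use bilinear controls and do not give this cost.

Section II describes the model, and Section III states the main results. Section IV applies them to constellations. Section V collects properties of multisolitons, from which Section VI builds the adversary's strategy. Sections VII and VIII discuss the scope of the results and conclude. Longer proofs are in the appendices.

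## II. Channel Model

With ideal distributed amplification, the envelope obeys
$$q_z=-i\tfrac{\beta_2}{2}q_{tt}+i\gamma|q|^2q+n .$$
We take $\beta_2<0<\gamma$. After rescaling time and amplitude, this becomes
$$q_z=iq_{tt}+2i|q|^2q+n,\qquad t\in\mathbb R,\quad 0\le z\le L. \tag{1}$$
The input is $x=q(0,\cdot)\in L^2(\mathbb R)$, the output is $q(L,\cdot)$, and $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm. The *effort* of the noise is
$$E=\int_0^L\|n(z,\cdot)\|^2\,dz .$$
For finite effort, (1) is well posed by the standard $L^2$ theory [20], and
$$\bigl|\,\|q(z,\cdot)\|-\|x\|\,\bigr|\le\int_0^z\|n\|\,dz'\le\sqrt{EL}. \tag{2}$$

Let $B_E(x)$ be the set of outputs reachable from $x$ with effort at most $E$. Following [6], define
$$D(x_1,x_2)=\inf\{E: B_E(x_1)\cap B_E(x_2)\neq\varnothing\}.$$
To account for the finite precision of a transmitter, define the distance with *launch tolerance* $\Delta$ by
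$$D_\Delta(x_1,x_2)=\inf\{D(x_1',x_2'):\|x_k'-x_k\|\le\Delta,\ k=1,2\}.$$
Neither the noise nor the launch error is bandlimited. In the linear fiber, the tolerance has little effect:
$$D_\Delta(x_1,x_2)=\frac{(\|x_1-x_2\|-2\Delta)_+^2}{4L}, \tag{3}$$
where $s_+=\max(s,0)$.

## III. The Adversarial Distance at High Power

### A. Anomalous Dispersion

We consider inputs $Au$, where $u$ is a fixed pulse shape and $A\to\infty$.

**Theorem 1.** *Fix $L>0$ and $\varepsilon>0$. For the channel (1) and all $u_1,u_2\in L^2(\mathbb R)$,*
$$\lim_{A\to\infty}\frac{D_{\varepsilon A}(Au_1,Au_2)}{A^2}=\frac{\bigl(\bigl|\|u_1\|-\|u_2\|\bigr|-2\varepsilon\bigr)_+^2}{4L}. \tag{4}$$
*The convergence is uniform for $u_1,u_2$ in any compact subset of $L^2(\mathbb R)$.*

Thus the norm of the difference in (3) is replaced by the difference of the norms. The theorem follows from a stronger fact: a single output can be reached from near every input.

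**Theorem 2.** *Fix $r>0$ and $0<\theta<L/6$. There are waveforms $y_A$, depending only on $A$, $r$ and $\theta$, with the following property. For every $u\in L^2(\mathbb R)$, every $\varepsilon>0$ and all sufficiently large $A$, there is an $x$ with $\|x-Au\|\le\varepsilon A$ such that*
$$y_A\in B_E(x),\qquad E=A^2\,\frac{\bigl(\bigl|\|u\|-r\bigr|+\varepsilon\bigr)^2}{L-6\theta}.$$

*Proof:* See Section VI. ∎

*Proof of Theorem 1:* By (2), the right side of (4) is a lower bound for every $A$.

For the upper bound, fix $0<\varepsilon'<\varepsilon$. Choose $u_1',u_2'$, not both zero, with $\|u_k'-u_k\|\le\varepsilon-\varepsilon'$ and with norms that differ by
$$\Delta'=\bigl(\bigl|\|u_1\|-\|u_2\|\bigr|-2\varepsilon+2\varepsilon'\bigr)_+ .$$
Apply Theorem 2 to both, with tolerance $\varepsilon'$ and with $r$ the mean of their norms. The upper limit in (4) is then at most $(\Delta'/2+\varepsilon')^2/(L-6\theta)$. Let $\varepsilon',\theta\to0$.

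Uniformity follows by taking a finite $\varepsilon'$-net, since $D_{\varepsilon A}(Au_1,Au_2)\le D_{(\varepsilon-\varepsilon')A}(Au_1'',Au_2'')$ whenever $\|u_k''-u_k\|\le\varepsilon'$. ∎

Letting $\varepsilon$ decrease slowly with $A$ gives a statement about $D$ itself.

**Corollary 1.** *For all $u_1,u_2\in L^2(\mathbb R)$ there are $u_k^A\to u_k$ in $L^2$ such that*
$$A^{-2}D(Au_1^A,Au_2^A)\to\frac{(\|u_1\|-\|u_2\|)^2}{4L}.$$

### B. Zero and Normal Dispersion

The tolerance alone does not cause the collapse. Without dispersion, $|\partial_z|q||\le|n|$, so
$$D_\Delta(x_1,x_2)\ge\frac{\bigl(\bigl\||x_1|-|x_2|\bigr\|-2\Delta\bigr)_+^2}{4L}.$$
The intensity profile therefore survives.

Normal dispersion corresponds, after conjugation, to replacing $2i$ by $-2i$ in (1). For $\sigma>0$, let
$$\Phi_\sigma(u)=2\sigma\int\Bigl(\sqrt{\sigma^2+|u|^2}-\sigma\Bigr)dt .$$

**Theorem 3.** *Under normal dispersion, let $\varepsilon\ge0$ and $E_0=\liminf_{A\to\infty}A^{-2}D_{\varepsilon A}(Au_1,Au_2)$. Then, for every $\sigma>0$,*
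$$|\Phi_\sigma(u_1)-\Phi_\sigma(u_2)|\le\sum_{k=1}^2\Bigl[\bigl(\|u_k\|+\varepsilon+\sqrt{E_0L}\bigr)^2-\|u_k\|^2\Bigr].$$

*Proof:* See Appendix G. ∎

**Example 1.** A rectangular pulse of height $h$ has $\Phi_\sigma(u)=2\sigma\|u\|^2/(\sigma+\sqrt{\sigma^2+h^2})$. Take two such pulses with equal energies and different heights, and a small $\varepsilon>0$. Their normalized distance stays bounded away from zero under normal dispersion, but tends to zero under anomalous dispersion.

## IV. Constellation Design

Let $V\subset L^2(\mathbb R)$ be a signal space of finite complex dimension $d\ge1$. Consider constellations in $\{x\in V:\|x\|\le A\}$. The adversary has launch tolerance $\varepsilon A$ and effort $E$, and we put $\mathrm{SNR}=A^2/(EL)$. A constellation is *zero-error* if no two of its points can produce the same output.

**Corollary 2.** *Fix $V$, $L$, $\mathrm{SNR}$ and $\varepsilon>0$. For all sufficiently large $A$, every zero-error constellation for (1) has at most*
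$$\bigl\lceil\sqrt{\mathrm{SNR}}/2\bigr\rceil$$
*points. If $\varepsilon$ is small enough, amplitude modulation of a single pulse attains this number.*

*Proof:* By the uniform convergence in Theorem 1, the norms of any two points must differ by more than $2A/\sqrt{\mathrm{SNR}}$. These norms lie in $[0,A]$, which gives the bound. By (2), equally spaced norms attain it for small $\varepsilon$. ∎

**Remark 1.** In the linear fiber, (3) and a volume argument give at least $(2/\sqrt{\mathrm{SNR}}+2\varepsilon)^{-2d}$ points. Of these $2d$ real degrees of freedom, the nonlinear fiber retains one.

## V. Properties of Multisolitons

From now on $A$ is large. Positive constants $c,C$ are independent of $A$, and $\asymp$ denotes equality up to such factors. A function is *negligible* on a set if it is $O((A+|t|)^{-k})$ there for every $k$, uniformly in $z$ and in all soliton indices.

### A. Exact Formulas

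Take distinct numbers $p_j=\kappa_j+iv_j/2$ with $\kappa_j>0$, for $1\le j\le N$. We call them eigenvalues, with amplitudes $\kappa_j$ and velocities $v_j$. Let $b_j$ be a nonzero constant times $e^{p_jt+ip_j^2z}$. Put
$$\mathsf P=\operatorname{diag}(p_j),\qquad \mathsf B=\operatorname{diag}(b_j),\qquad \Gamma_{jk}=\frac1{p_j+\bar p_k},\qquad \rho_{jk}=\frac{p_j-p_k}{p_j+\bar p_k}.$$
The matrix $\Gamma$ is positive definite, and it is the unique solution of $\mathsf P\Gamma+\Gamma\mathsf P^*=\mathbf 1\mathbf 1^T$. Also $|\rho_{jk}|<1$.

We use the following classical fact [4], [21], [22]. The *multisoliton*
$$q=\mathbf 1^T(\Gamma+\mathsf B\Gamma\mathsf B^*)^{-1}\mathsf B\mathbf 1 \tag{5}$$
is a smooth, exponentially decaying solution of (1) with $n=0$, and $\|q\|^2=2\sum_j\kappa_j$.

**Lemma 1.**

(a) *Attach to each $j$ a node $p_j$ of charge $+1$ and weight $e_j=2\kappa_jb_j/\prod_{k\ne j}\rho_{jk}$, and a node $-\bar p_j$ of charge $-1$ and weight $\bar e_j$. For a set $U$ of nodes $\xi_a$, with charges $\sigma_a$ and weights $e_a$, let*
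$$\Pi(U)=\prod_{a\in U}e_a\prod_{\{a,b\}\subset U}(\xi_a-\xi_b)^{2\sigma_a\sigma_b}.$$
*Then $q=G/F$, where $F$ and $G$ are the sums of $\Pi(U)$ over the sets of total charge $0$ and $1$, respectively.*

(b) *Deleting one pair $(p_j,b_j)$ changes $q$ by at most $\kappa_j$ at every point. In particular, $|q|\le\sum_j\kappa_j$.*

(c) *Suppose that a matrix $\Lambda$ has the simple eigenvalues $p_1,\dots,p_N$ and satisfies $\Lambda+\Lambda^*=ww^*$. Then $w^*(e^{-\Lambda t}+e^{\Lambda^*t})^{-1}w$ equals (5) with $b_j=e^{p_jt}$.*

*Proof:* These are forms of standard identities; part (a) is Hirota's expansion [22]. See Appendix A. ∎

### B. Separated Solitons

For $S\subset\{1,\dots,N\}$, define
$$\beta_j^S=b_j\prod_{k\in S,\,k\ne j}\rho_{jk}\prod_{k\notin S,\,k\ne j}\rho_{jk}^{-1},\qquad q_j^S=\frac{2\kappa_j\beta_j^S}{1+|\beta_j^S|^2}.$$
The function $q_j^S$ is an exact single soliton, centered where $|\beta_j^S|=1$. We need estimates for soliton separation that are uniform in $N$.

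**Lemma 2.** *Suppose that $N$, $\kappa_j$, $1/\kappa_j$ and $1/|p_j-p_k|$ (for $j\ne k$) are all at most $R$, where $R\ge2$. Let $m\notin S$. Suppose that, at some point, $|\beta_j^S|^{-1}\le\zeta$ for $j\in S$ and $|\beta_j^S|\le\zeta$ for $j\notin S\cup\{m\}$. Then*
$$|q-q_m^S|\le R^{C_0}\zeta$$
*at that point, where $C_0$ is an absolute constant. If the hypothesis holds with no exceptional index $m$, then $|q|\le R^{C_0}\zeta$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Suppose that $N\le CA$, $\kappa_j\asymp A$ and $|p_j-p_k|\ge A^{-C}$ for $j\ne k$. Let $S_j=\{1,\dots,j-1\}$. Suppose that, at some $z$, the centers $\tau_j$ of $q_j^{S_j}$ satisfy $|\tau_j|\le A$ and $\tau_{j+1}-\tau_j\ge A^{-0.95}$. Then $q-\sum_jq_j^{S_j}$ is negligible at that $z$.*

*Proof:* Let $\tau_m$ be the center nearest to $t$. For $j\ne m$ we have $|t-\tau_j|\ge|j-m|A^{-0.95}/2$, so $q_j^{S_j}$ is negligible at $t$. The ratio $\beta_j^{S_m}/\beta_j^{S_j}$ is a product of at most $|j-m|$ factors $\rho_{jk}^{\pm2}$. Hence
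$$\log|\beta_j^{S_m}|=\kappa_j(t-\tau_j)+O(|j-m|\log A)=(1+o(1))\,\kappa_j(t-\tau_j).$$
Apply Lemma 2 with $S=S_m$ and $R$ a power of $A$. ∎

### C. A Flat-Topped Multisoliton

Fix $\alpha\in\mathbb C\setminus\{0\}$ and $0<\eta<1/2$. Put
$$K=\lceil\log^4A\rceil,\qquad K'=\lfloor(1-\eta)K\rfloor,\qquad H=|\alpha|A,\qquad \ell=\pi K/H .$$
A *cell* is a multisoliton with
$$\kappa_j=2H\sqrt{1-j^2/K^2},\qquad b_j=(-1)^{j-1}\frac{\alpha}{|\alpha|}e^{p_j(t-t_0)+ip_j^2z},\qquad 1\le j\le K',$$
where $t_0=O(1)$ and $0\le v_1\le\dots\le v_{K'}\le A^{1/2}$. Note that $\kappa_j\asymp A$ and $\kappa_j-\kappa_{j+1}\ge H/K^2$. Let
$$I(z)=[\,t_0-\ell/2+v_1z,\ t_0+\ell/2+v_{K'}z\,].$$

**Lemma 4.** *A cell $q$ has the following properties.*

(a) $\prod_{k\ne j}|\rho_{jk}|\ge e^{-\kappa_j\ell/2}$ *for every $j$.*

(b) *For $0\le z\le L$, it is negligible at distance at least $\sqrt K/A$ from $I(z)$.*

(c) $\|q(0,\cdot)-A\alpha\mathbb 1_{I(0)}\|^2\le(2\eta+o(1))H^2\ell$.

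*Proof:* See Appendix C. ∎

### D. Rewriting the Spectrum at a Collision

Suppose that
$$\kappa_j\asymp|p_j|\asymp A,\qquad |p_j-p_k|\ge A^{-2}\ \ (j\ne k),\qquad M:=2\sum_j\kappa_j=r^2A^2+O(A). \tag{6}$$
Then $N\asymp A$. The multisoliton with $b_j=e^{p_jt+ip_j^2(z-z_*)}$ is called *synchronized at $z_*$*. Define
$$a(p)=\prod_j\frac{p-p_j}{p+\bar p_j},\qquad g=\sqrt2\,\pi\lceil\log^2A\rceil,\qquad\delta=e^{-g}.$$
The Frostman shift $\tilde a=(a+\delta)/(1+\delta a)$ is again a Blaschke product of degree $N$ in the right half-plane. Denote its zeros by $\tilde p_k=\tilde\kappa_k+i\tilde v_k/2$, and define $\tilde\rho_{kl}$ accordingly.

**Lemma 5.** *Under (6), the following hold.*

(a) *The zeros are simple, $\tilde\kappa_k\asymp g(1+|\tilde p_k|^2/A^2)$, and $\prod_{l\ne k}|\tilde\rho_{kl}|\ge\delta$.*

(b) *Let $q$ and $\tilde q$ be synchronized at $z_*$, with eigenvalues $p_j$ and $\tilde p_k$, respectively. Then $q-\tilde q$ is negligible at $z=z_*$.*

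(c) *For each odd multiple $\nu$ of $\pi$ with $|\nu|\le A^{0.95}$ there is a distinct zero satisfying*
$$\tilde p=\frac{r^2A^2}{g+i\nu}+O(A),\qquad \tilde\kappa\asymp\frac{gA^2}{g^2+\nu^2}. \tag{7}$$
*Call these zeros **resolved**, and call those among them with $|\nu|\le g^3$ **universal**. All other zeros, called **residual**, have $\tilde\kappa\le CgA^{0.1}$.*

(d) *The velocity of a resolved zero differs from that of every other zero by at least $cA^{0.1}$. For a universal zero, the difference is at least $A^{3/2}$.*

*Proof:* See Appendix D. ∎

**Remark 2.** This is the central step. By part (b), the adversary can exchange the two spectra almost for free. By (7), the large new eigenvalues depend, to leading order, only on the signal energy.

**Lemma 6.** *Fix $\theta>0$. For $\theta\le z-z_*\le3\theta$ we have*
$$\tilde q=W+\sum_{k\ \mathrm{resolved}}Q_k ,$$
*where $Q_k$ is an exact soliton with eigenvalue $\tilde p_k$ and center $\tilde v_k(z-z_*)+O(1)$. The remainder satisfies*
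$$|W|\le Cg^2A^{0.1},\qquad\|W\|^2\le CgA^{1.1}. \tag{8}$$
*It is negligible wherever $|t-\tilde v_k(z-z_*)|>g$ for all residual $k$.*

*Proof:* See Appendix E. ∎

## VI. The Strategy of the Adversary

A *field* is a smooth function $f(z,t)$ that decays rapidly in $t$ together with its derivatives. Every field is a trajectory of (1) for the noise
$$n[f]=f_z-if_{tt}-2i|f|^2f .$$
It therefore suffices to construct a field and estimate its effort. A *ramp* on an interval is a smooth nondecreasing function that equals $0$ near the left end and $1$ near the right end.

### A. Elementary Moves

**Lemma 7.** *Fix an interval and a ramp $h$ on it. Let $\tau(z)$ be smooth, and affine near both ends. Let $\kappa_0,\kappa_1$ be sufficiently large, with minimum $\kappa_-$ and maximum $\kappa_+$. There is a field $Q$ with*
$$|Q|=\kappa(z)\operatorname{sech}\bigl(\kappa(z)(t-\tau(z))\bigr),\qquad\kappa_-\le\kappa(z)\le2\kappa_+,$$
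*which near the two ends equals exact solitons of amplitudes $\kappa_0,\kappa_1$ and arbitrarily prescribed phases. Its effort is at most*
$$2(\sqrt{\kappa_1}-\sqrt{\kappa_0})^2\int h'^2\,dz+C\Bigl(\sqrt{\kappa_+}+\frac{\kappa_+}{\kappa_-^4}+\frac1{\kappa_-}\int\tau''^2\,dz\Bigr). \tag{9}$$
*Moreover, $|n[Q]|\le C(\kappa_++|\tau''|)(1+|t-\tau|^2)|Q|$.*

*Proof:* See Appendix F. ∎

**Lemma 8.**

(a) *(Adding.) Consider at most $A^C$ fields $f_i$ with $|f_i|,|n[f_i]|\le A^C$. Suppose that at each point all but at most one of the pairs $(f_i,n[f_i])$ are negligible. Then $n[\sum f_i]-\sum n[f_i]$ is negligible, and the efforts add up to within $o(1)$.*

(b) *(Switching.) Let $f_0,f_1$ be bounded by $R=A^C$ and have negligible noise. Suppose that $f_0-f_1$ is negligible at $z_0$. Then one can pass from $f_0$ to $f_1$ with effort $o(1)$ on any interval of length $R^{-2}$ containing $z_0$.*

*Proof:* In (a), every cross term contains a negligible factor. In (b), the $L^2$ energy estimate gives
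$$\bigl|\partial_z\|f_0-f_1\|\bigr|\le CR^2\|f_0-f_1\|+\|n[f_0]\|+\|n[f_1]\| .$$
By Gronwall's inequality, the right side is smaller than every power of $1/A$ throughout the interval. For a ramp $h$ with $h'\le CR^2$, an expression of the same form bounds $\|n[(1-h)f_0+hf_1]\|$. ∎

### B. Proof of Theorem 2

**Step 1: launching and splitting, on $[0,\theta]$.** Choose a nonzero, compactly supported step function $u'$ with $\|u'-u\|\le\varepsilon/4$. On each interval where $u'$ has a constant value $\alpha\ne0$, place as many cells as fit, giving each a margin of $2\sqrt K/A$ on both sides. Their intervals $I(0)$ cover all but a fraction $o(1)$ of the support of $u'$.

There are $N\asymp A$ solitons in total. Number them cell by cell from left to right, and set $v_j=jA^{-0.9}$. Let $x$ be the sum of the cells at $z=0$. By Lemma 4,
$$\|x-Au'\|^2\le(2\eta+o(1))A^2\|u'\|^2,\qquad\|x\|^2=2\sum_j\kappa_j+o(1).$$
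Fix $\eta$ so small that $\|x-Au\|\le\varepsilon A/2$ for large $A$.

The velocities increase from left to right, so the gaps between the intervals $I(z)$ never shrink. By Lemmas 4(b) and 8(a), the sum of the cells has negligible noise.

By Lemma 4(a), within each cell the center of $q_j^{S_j}$ at $z=\theta$ is $\tau_j=t_0+\theta v_j+O(K/A)$. Hence, across the whole signal,
$$|\tau_j|\le CA^{0.1},\qquad\tau_{j+1}-\tau_j\ge\tfrac12\theta A^{-0.9}. \tag{10}$$
Apply Lemma 3 to each cell. Just before $z=\theta$, switch to the sum of these $N$ single solitons. The effort so far is $o(1)$.

**Step 2: setting the energy and aiming, on $[\theta,L-4\theta]$.** Let $\mu=r^2A^2/(2\sum_j\kappa_j)$, so that $\mu\asymp1$. Choose numbers $\kappa_j'$, pairwise at least $A^{-2}$ apart, with $|\kappa_j'-\mu\kappa_j|\le1$. Then
$$2\sum_j\bigl(\sqrt{\kappa_j'}-\sqrt{\kappa_j}\bigr)^2=(rA-\|x\|)^2+O(A).$$

Put $z_*=L-3\theta$. For $v'\in\mathbb R^N$, let $q$ be synchronized at $z_*$, with eigenvalues $\kappa_j'+iv_j'/2$. At $z=z_*-\theta$, the center of $q_j^{S_j}$ is $-\theta v_j'+s_j(v')$, where
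$$s_j(v')=-\frac1{\kappa_j'}\log\bigl|\beta_j^{S_j}/b_j\bigr| .$$
For every $v'$ we have $|\rho_{jk}|\ge|\kappa_j'-\kappa_k'|/(\kappa_j'+\kappa_k')\ge cA^{-3}$. So $s_j$ is continuous and $|s_j|\le C\log A$.

By Brouwer's theorem, the bounded continuous map $v'\mapsto(s(v')-\tau)/\theta$ has a fixed point. For this $v'$ the centers are exactly $\tau_j$. Also $|v_j'|\le CA^{0.1}$, so (6) holds.

Use Lemma 7 to steer the $j$th soliton of Step 1 to this $q_j^{S_j}$. Take a ramp with $\int h'^2\le1/(L-6\theta)$ and the path
$$\tau_j(z)=\tau_j+A^{-1.1}\Bigl[v_j\,\psi\bigl(A^{1.1}(z-\theta)\bigr)+v_j'\,\psi\bigl(A^{1.1}(z-L+4\theta)\bigr)\Bigr],$$
where $\psi$ is smooth and compactly supported, with $\psi(s)=s$ near $0$. Each center moves by $O(A^{-1})$, so by (10) the solitons stay separated. Moreover, $\int\tau_j''^2\le CA^{1.3}$. By (9) and Lemma 8(a), the effort is at most
$$\frac{(rA-\|x\|)^2}{L-6\theta}+O(A^{3/2}). \tag{11}$$

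**Step 3: the collision, on $[L-4\theta,L-2\theta]$.** By Lemmas 3 and 8(b), switch to $q$ at the start of this interval. By Lemmas 5(b) and 8(b), switch from $q$ to $\tilde q$ at $z_*$. The effort is $o(1)$.

**Step 4: standardizing, on $[L-2\theta,L-\theta]$.** Decompose $\tilde q$ as in Lemma 6. Every product of two different terms in this decomposition is negligible. Since $\tilde q$ and the $Q_k$ are exact solutions, $n[W]$ is negligible. Leave $W$ unchanged, and apply Lemma 7 to each $Q_k$ as follows.

- Steer each universal soliton to the eigenvalue $p^0=r^2A^2/(g+i\nu)$, with center $4\theta\operatorname{Im}p^0$ and phase zero at $z=L-\theta$. By (7), the path can be chosen within $O(A)$ of the free path in the $C^2$ norm. These solitons cost $O(g^3A)$ in total.
- Keep every other resolved soliton on its straight path and reduce its amplitude to $A^{0.1}$. By (7) and (9), the total cost is at most $C\sum_{|\nu|>g^3}gA^2/\nu^2=O(A^2/g^2)$.

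By Lemma 5(d), these solitons stay separated from one another and from $W$. Lemma 8(a) shows that the effort of this step is $o(A^2)$.

**Step 5: erasing the rest, on $[L-\theta,L]$.** Let all the solitons continue freely; they remain separated. Let $W_1$ be the sum of $W$ and the reduced solitons. It satisfies the bounds (8), and $n[W_1]$ is negligible. Multiply it by $\chi=1-h$, where $h$ is a ramp. Since
$$n[\chi W_1]=\chi'W_1+\chi\,n[W_1]+2i(\chi-\chi^3)|W_1|^2W_1,$$
the effort is $O(g^9A^{1.5})$.

At $z=L$ only the standardized universal solitons remain. Their sum $y_A$ depends only on $A$, $r$ and $\theta$. The total effort is (11) plus $o(A^2)$. Since $|rA-\|x\||\le A(|\|u\|-r|+\varepsilon/2)$, the theorem follows. ∎

## VII. Discussion

### A. The Role of the Launch Tolerance

The tolerance is used only in Step 1. Suppose that each input is already a sum of $N\asymp A$ solitons, with amplitudes $\asymp A$, centers and velocities $O(A^{0.1})$, and spacings at least $cA^{-0.9}$. The strategy can then begin with Step 2 at $z=0$, and
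$$D(x_1,x_2)=\frac{(\|x_1\|-\|x_2\|)^2}{4L}+o(A^2)$$
holds with no tolerance. The two trains may have entirely different eigenvalue distributions, so eigenvalue modulation of this kind gives no protection against the adversary. Whether (4) holds with $\varepsilon=0$ for general pulse shapes remains open.

### B. Scope of the Results

The results concern worst-case noise. The noise we construct is smooth, but it depends on the transmitted signal and its bandwidth grows with $A$. No upper bound on Shannon capacity under Gaussian noise follows.

Corollary 2 fixes the signal space and the SNR before the power grows. It does not cover a fixed noise energy, or the limit in which the block length tends to infinity first. We have also not estimated the power at which the collapse becomes visible.

## VIII. Conclusions

We have determined the high-power adversarial distance of the nonlinear Schrödinger channel with anomalous dispersion, under any fixed positive relative launch tolerance. It equals the radial distance between the input norms, reduced by the tolerance. At a fixed SNR and in a fixed finite-dimensional signal space, amplitude modulation of one pulse is therefore an optimal zero-error scheme when the tolerance is small and the power is large. The other conservation laws prevent this collapse under normal dispersion. Under anomalous dispersion, a single synchronized collision lets the adversary circumvent them.

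## Appendix A: Proof of Lemma 1

**(a)** Let $\mathsf D=\operatorname{diag}(e_j/b_j)$ and $\mathsf E=\mathsf D\mathsf B$. The inversion formula for Cauchy matrices gives $\Gamma^{-1}=\mathsf D^*\Gamma^T\mathsf D$ and $\mathbf 1^T\Gamma^{-1}=\mathbf 1^T\mathsf D$. Hence (5) becomes
$$q=\mathbf 1^T(I+\mathsf E\Gamma\mathsf E^*\Gamma^T)^{-1}\mathsf E\mathbf 1. \tag{12}$$
Write
$$\det(I+\mathsf E\Gamma\mathsf E^*\Gamma^T+s\,\mathsf E\mathbf 1\mathbf 1^T)=F+sG .$$
The matrix determinant lemma gives $q=G/F$. The Cauchy–Binet formula gives
$$F=\sum_{|X|=|Y|}e_X\bar e_Y(\det\Gamma_{XY})^2,\qquad G=\sum_{|X|=|Y|+1}e_X\bar e_Y\bigl(\det[\Gamma_{XY},\mathbf 1]\bigr)^2,$$
where $e_X=\prod_{j\in X}e_j$. Cauchy's determinant formula, and its version bordered by a column of ones, identify these terms with $\Pi(U)$.

**(b)** We may delete the last index. Let $b=\mathsf B\mathbf 1$ and $\mathsf K=\Gamma+\mathsf B\Gamma\mathsf B^*$. Let $\mathsf K_0$ be the leading block of $\mathsf K$ of size $N-1$, and let $\lambda>0$ be its Schur complement. Then
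$$\mathsf K^{-1}=(\mathsf K_0^{-1}\oplus0)+yy^*/\lambda,$$
where $y_N=1$ and $\mathsf Ky=(0,\dots,0,\lambda)^T$. The change in $q$ is $(\mathbf 1^Ty)(y^*b)/\lambda$. From $\mathsf P\mathsf K+\mathsf K\mathsf P^*=\mathbf 1\mathbf 1^T+bb^*$ we get
$$2\kappa_N\lambda=|\mathbf 1^Ty|^2+|y^*b|^2 .$$
So the change has modulus at most $\kappa_N$.

**(c)** Write $\Lambda=\mathsf V^{-1}\mathsf P\mathsf V$. Then
$$\mathsf P\mathsf V\mathsf V^*+\mathsf V\mathsf V^*\mathsf P^*=(\mathsf Vw)(\mathsf Vw)^* .$$
The diagonal entries are positive, so we can rescale the rows of $\mathsf V$ to get $\mathsf Vw=\mathbf 1$. It follows that $\mathsf V\mathsf V^*=\Gamma$ and
$$e^{-\Lambda t}+e^{\Lambda^*t}=\mathsf V^{-1}(\mathsf B^{-1}\Gamma+\Gamma\mathsf B^*)(\mathsf V^*)^{-1}.$$
Inverting gives (5). ∎

## Appendix B: Proof of Lemma 2

Let $U_0$ consist of both nodes of every $j\in S$, and write a general set of nodes as $U=U_0\triangle Z$. Put $\sigma_a'=-\sigma_a$ on $U_0$ and $\sigma_a'=\sigma_a$ elsewhere. The total charge of $U$ is $\sum_{a\in Z}\sigma_a'$.

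Since $\Pi$ is a product of one-node and two-node factors,
$$\frac{\Pi(U)}{\Pi(U_0)}=\prod_{a\in Z}f_a\prod_{\{a,b\}\subset Z}(\xi_a-\xi_b)^{2\sigma_a'\sigma_b'},\qquad f_a=\frac{\Pi(U_0\triangle\{a\})}{\Pi(U_0)} .$$
For the node $p_j$, direct substitution gives $f_a=2\kappa_j\beta_j^S$ if $j\notin S$, and $f_a=2\kappa_j/\beta_j^S$ if $j\in S$. The node $-\bar p_j$ gives the conjugate value.

When the total charge is $0$ or $1$, the product over pairs is the square of a Cauchy determinant, bordered by ones in the second case. Its order is at most $|Z|\le2R$, and its entries have modulus at most $R$. So this product has modulus at most $(|Z|R)^{2|Z|}\le R^{6|Z|}$.

Write $\beta=\beta_m^S$. The sets $Z$ that contain only nodes of $m$ contribute $1+|\beta|^2$ to $F/\Pi(U_0)$ and $2\kappa_m\beta$ to $G/\Pi(U_0)$. If $R^{10}\zeta\le1$, all other sets together contribute at most
$$(1+R^8|\beta|)^2\bigl[(1+R^8\zeta)^{2N}-1\bigr]\le R^{30}\zeta\,(1+|\beta|^2).$$
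When $R^{30}\zeta\le1/2$, the claim follows by division. Otherwise it follows from $|q|\le R^2$ and $|q_m^S|\le R$. If there is no exceptional index, the same argument applies with $\beta=0$. ∎

## Appendix C: Proof of Lemma 4

**(a)** Velocity differences only increase $|\rho_{jk}|$, so assume that all velocities vanish. Put $y=\kappa_j/2H$ and
$$f(s)=\log\left|\frac{y+\sqrt{1-s^2}}{y-\sqrt{1-s^2}}\right| .$$
Then $-\log|\rho_{jk}|=f(k/K)$. The function $f$ is nonnegative, increases on $(0,j/K)$, and decreases on $(j/K,1)$. Therefore
$$\sum_{k\ne j}f(k/K)\le K\int_0^1f\,ds=-K\int_0^\pi\cos\phi\,\log|\cos\phi-y|\,d\phi=\pi Ky=\frac{\kappa_j\ell}2 .$$
The integral is evaluated using $\log|\cos\phi-\cos\phi_0|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\phi\cos k\phi_0$.

**(b)** We have $|b_j|=e^{\kappa_j(t-t_0-v_jz)}$. At distance $s$ to the left of $I(z)$, part (a) gives $|\beta_j^\varnothing|\le e^{-\kappa_js}$ for all $j$. At distance $s$ to the right, it gives $|\beta_j^S|\ge e^{\kappa_js}$, with $S$ the set of all indices. By Lemma 2, $|q|\le A^Ce^{-cAs}$. This is negligible for $As\ge\sqrt K\ge\log^2A$.

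**(c)** By phase invariance, assume that $\alpha>0$. Suppose first that all velocities vanish. At $z=0$, the alternating signs make every $e_j$ positive. Let
$$\mathsf X=\mathsf E^{1/2}\Gamma\mathsf E^{1/2},\qquad w=\mathsf E^{1/2}\mathbf 1 .$$
Then $\mathsf X$ is positive definite and $\partial_t\mathsf X=ww^T/2$. By (12),
$$q=w^T(I+\mathsf X^2)^{-1}w=2\,\partial_t\operatorname{tr}\arctan\mathsf X .$$
As $t$ runs over $\mathbb R$, every eigenvalue of $\mathsf X$ runs from $0$ to $\infty$. Hence $\int q\,dt=\pi K'$. Comparing a sum with an integral also gives
$$\|q\|^2=2\sum_j\kappa_j\le\pi HK=H^2\ell .$$
By (b) and the Cauchy–Schwarz inequality, the integral of $|q|$ outside $I(0)$ is $O(K^{3/4})$. Thus
$$\|q-H\mathbb 1_{I(0)}\|^2\le2H^2\ell-2H\bigl(\pi K'-O(K^{3/4})\bigr)=(2\eta+o(1))H^2\ell .$$

Now restore the velocities. At zero velocity, every term of $F$ and $G$ in Lemma 1(a) is positive. Each term contains $O(K^2)$ factors $(\xi_a-\xi_b)^{\pm1}$, counting those in the weights, and each factor changes by a relative amount $O(K^2A^{-1/2})$. Each term also contains $O(K)$ exponentials. For $|t-t_0|\le\ell$, these change by a relative amount $O(KA^{-1/2})$.

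So on $|t-t_0|\le\ell$ every term, and by positivity $q$ itself, changes by a factor $1+O(K^4A^{-1/2})$. Elsewhere both versions of $q$ are negligible. ∎

## Appendix D: Proof of Lemma 5

**(a)** Let $p$ be a zero of $\tilde a$, so that $a(p)=-\delta$, and put $\kappa=\operatorname{Re}p$. Then
$$2g=\sum_j\log\Bigl(1+\frac{4\kappa\kappa_j}{|p-p_j|^2}\Bigr)\ge\sum_j\frac{4\kappa\kappa_j}{|p+\bar p_j|^2}\ge\frac{c\,\kappa A^2}{A^2+|p|^2}. \tag{13}$$
Let $P_0=10\max_j|p_j|$. If $|p|\le P_0$, then (13) gives $\kappa\le Cg$, so $|p-p_j|\ge cA$. If $|p|>P_0$, then $|p-p_j|\ge0.9|p|$. In both cases, $\log(1+s)\le s$ gives the reverse of (13) up to a constant. This proves the estimate for $\kappa$.

Next,
$$\frac{a'(p)}{a(p)}=\sum_j\frac{2\kappa_j}{(p-p_j)(p+\bar p_j)} .$$
If $|p|\le P_0$, the denominators equal $-\bigl(\kappa_j^2+(\operatorname{Im}(p-p_j))^2\bigr)(1+o(1))$. If $|p|>P_0$, they are within $0.21|p|^2$ of $p^2$. In either case the terms lie in a sector of opening less than $\pi/2$, and so
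$$|a'(p)|\asymp\frac{\delta A^2}{A^2+|p|^2}\asymp\frac{\delta g}\kappa .$$
The zeros are therefore simple, and
$$\prod_{l\ne k}|\tilde\rho_{kl}|=2\tilde\kappa_k|\tilde a'(\tilde p_k)|=\frac{2\tilde\kappa_k|a'(\tilde p_k)|}{1-\delta^2}\ge cg\delta\ge\delta .$$
These estimates also give $cg\le\tilde\kappa_k\le|\tilde p_k|\le CA^2$ and $|\tilde p_k-\tilde p_l|\ge\delta$. So Lemma 2 applies to the new eigenvalues with $R=e^g$.

**(b)** Put $\Lambda=\Gamma^{-1/2}\mathsf P\Gamma^{1/2}$ and $w=\Gamma^{-1/2}\mathbf 1$. Then $\Lambda+\Lambda^*=ww^*$ and $w^*w=M$. Define
$$\Lambda_s=\Lambda-\tfrac{1-s}2\,ww^* .$$
The perturbation has rank one, so $\det(p-\Lambda_s)$ is affine in $s$. Since $\Lambda_1=\Lambda$ and $\Lambda_{-1}=-\Lambda^*$,
$$\det(p-\Lambda_s)=\frac{1+s}2\prod_j(p-p_j)+\frac{1-s}2\prod_j(p+\bar p_j).$$
Take $s=(1-\delta)/(1+\delta)$. The eigenvalues of $\Lambda_s$ are then the $\tilde p_k$, and $\Lambda_s+\Lambda_s^*=s\,ww^*$. By Lemma 1(c), the pairs $(\Lambda,w)$ and $(\Lambda_s,\sqrt s\,w)$ represent $q$ and $\tilde q$ at $z_*$.

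The matrices $T=e^{-\Lambda|t|}$ and $T_s=e^{-\Lambda_s|t|}$ are contractions. Duhamel's formula gives $\|T-T_s\|\le\delta M|t|$ in operator norm. The inverse in Lemma 1(c) equals $T(I+T^*T)^{-1}$ for $t\le0$ and $(I+T^*T)^{-1}T^*$ for $t\ge0$. On contractions, both maps are bounded by $1$ and are $3$-Lipschitz. Hence
$$|q-\tilde q|\le2\delta M+3\delta M^2|t| ,$$
which is negligible for $|t|\le A$.

For $|t|>A$, apply Lemma 2 to each function, with $S$ empty if $t<0$ and full if $t>0$. For $q$ we have $\log|\beta_j^S|=\kappa_jt+O(A\log A)$. For $\tilde q$ we have $\log|\beta_k^S|=\tilde\kappa_kt+O(g)$. So both functions are negligible there.

**(c)** For $|y|\le cA$, expanding each factor of $a$ at infinity gives
$$\Psi(y):=-\log a(M/y)=y+O(|y|^2/A).$$
On a smaller disc of radius $\asymp A$, the function $\Psi$ is univalent. Its inverse satisfies $y(\omega)=\omega+O(|\omega|^2/A)$ and $y'(\omega)=1+O(|\omega|/A)$. For real $|\nu|\le2A^{0.95}$, put
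$$p(\nu)=\frac M{y(g+i\nu)}=\frac M{g+i\nu}+O(A). \tag{14}$$
This is a zero of $\tilde a$ whenever $\nu$ is an odd multiple of $\pi$. Every zero with $|p|\ge\frac23MA^{-0.95}$ is of this form. Part (c) now follows from (6), (14) and (a).

**(d)** For the zeros in (14),
$$\operatorname{Im}p(\nu)=-\frac{M\nu}{g^2+\nu^2}+O(A)=-(1+o(1))\frac{M\nu}{g^2+\nu^2}.$$
So $|\operatorname{Im}p|\ge(1-o(1))MA^{-0.95}$ for a resolved zero, and $|\operatorname{Im}p|\ge cM/g^3$ for a universal one. This gives the required separation from zeros not of the form (14), and from those with $\nu$ of the opposite sign.

It remains to treat $0<\nu<\nu'\le2A^{0.95}$; negative values are handled in the same way. There are three cases.

1. Suppose that $\nu'\le g^3$. The number $g^2$ is an even multiple of $\pi^2$ and $\nu\nu'$ is an odd multiple, so $|g^2-\nu\nu'|\ge\pi^2$. The imaginary parts differ by
$$\frac{M(\nu'-\nu)\,|g^2-\nu\nu'|}{(g^2+\nu^2)(g^2+\nu'^2)}+O(A)\ge\frac{cM}{g^{12}} .$$
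2. Suppose that $\nu\ge2g$. In this range,
$$\frac{d}{d\nu}\operatorname{Im}p(\nu)=(1+o(1))\,M\,\frac{\nu^2-g^2}{(\nu^2+g^2)^2}>0 .$$
So the difference is at least $cM/\nu^2$. This is at least $cA^{0.1}$, and it exceeds $A^{3/2}$ if $\nu\le g^3$.
3. Suppose that $\nu<2g$ and $\nu'>g^3$. Then $|\operatorname{Im}p(\nu)|\ge cM/g^2$, whereas $|\operatorname{Im}p(\nu')|\le CM/g^3$. ∎

## Appendix E: Proof of Lemma 6

Put $t_k=\tilde v_k(z-z_*)$, and call $k$ *near* if $|t-t_k|\le g$. By Lemma 5(a),
$$\bigl|\log|\beta_k^S|-\tilde\kappa_k(t-t_k)\bigr|\le g \tag{15}$$
for every $S$. This remains true after any indices are deleted. If $k$ is not near, then $\tilde\kappa_k|t-t_k|\ge cg|t-t_k|\ge cg^2$. Such indices produce a negligible error in Lemma 2 with $R=e^g$, provided that we put $k$ in $S$ exactly when $t_k<t$.

For resolved $m$, let $Q_m=q_m^S$ with $S=\{k:\tilde v_k<\tilde v_m\}$. By (15), its center is $t_m+O(1)$, and it is negligible wherever $m$ is not near. Define $W=\tilde q-\sum_mQ_m$.

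If a resolved $m$ is near, then by Lemma 5(d) no other index is near, and Lemma 2 shows that $W$ is negligible. The same holds if no index is near.

In the remaining case, all near indices are residual. Deleting them leaves a negligible multisoliton, so Lemma 1(b) gives
$$|W|\le\sum_{l\ \mathrm{near}}\tilde\kappa_l+o(1).$$
Let $k$ be the near index of largest amplitude. The velocities of near indices differ by at most $2g/\theta\le C\tilde\kappa_k$. Hence, for near $l\ne k$,
$$1-|\tilde\rho_{kl}|^2=\frac{4\tilde\kappa_k\tilde\kappa_l}{(\tilde\kappa_k+\tilde\kappa_l)^2+(\tilde v_k-\tilde v_l)^2/4}\ge c\,\frac{\tilde\kappa_l}{\tilde\kappa_k}.$$
On the other hand, Lemma 5(a) gives
$$\sum_{l\ne k}(1-|\tilde\rho_{kl}|^2)\le-2\sum_{l\ne k}\log|\tilde\rho_{kl}|\le2g .$$
Thus $|W|\le Cg\tilde\kappa_k\le Cg^2A^{0.1}$.

Finally, the terms of the decomposition are orthogonal up to negligible errors. Therefore
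$$\|W\|^2=2\sum_{k\ \mathrm{residual}}\tilde\kappa_k+o(1)\le CgA^{1.1}.\qquad∎$$

## Appendix F: Proof of Lemma 7

We use the familiar chirped-soliton ansatz [23]. With $s=t-\tau(z)$, let
$$Q=\kappa\operatorname{sech}(\kappa s)\,e^{i(\phi+\tau's/2+\chi s^2)},\qquad\phi'=\kappa^2+\frac{\tau'^2}4,\qquad\chi=-\frac{\kappa'}{4\kappa}.$$
Direct substitution gives
$$n[Q]=Q\Bigl[\frac{\kappa'}{2\kappa}+i\Bigl(\frac{\tau''s}2+(\chi'+4\chi^2)s^2\Bigr)\Bigr]. \tag{16}$$
Put $\lambda=\sqrt\kappa$. Since $\|Q\|^2=2\kappa$,
$$\|n[Q]\|^2\le2\lambda'^2+\frac{C\tau''^2}\kappa+\frac{C(\chi'+4\chi^2)^2}{\kappa^3}. \tag{17}$$

Fix a nonzero smooth bump $0\le\psi_0\le1$ supported inside the interval, and take
$$\lambda=\sqrt{\kappa_0}+(\sqrt{\kappa_1}-\sqrt{\kappa_0})\,h+\sigma\psi_0,\qquad0\le\sigma\le1 .$$
Near the ends, $Q$ is an exact soliton. As $\sigma$ runs from $0$ to $1$, the integral $\int\kappa^2dz$ increases by at least $4\kappa_-^{3/2}\int\psi_0\ge2\pi$. So some $\sigma$ gives the prescribed phase difference.

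Extended by constants outside the interval, $\lambda$ is a nonnegative smooth function with $|\lambda''|\le C\sqrt{\kappa_+}$. Any such function satisfies $\lambda'^2\le2\lambda\sup|\lambda''|$. Hence
$$|\chi'+4\chi^2|=\Bigl|\frac{3\lambda'^2}{2\lambda^2}-\frac{\lambda''}{2\lambda}\Bigr|\le C\sqrt{\kappa_+/\kappa}.$$
Integrating (17) gives (9), and (16) gives the pointwise bound. ∎

## Appendix G: Proof of Theorem 3

As in [24], we use the logarithm of the scattering coefficient at an imaginary spectral parameter. For $q\in L^1\cap L^2$ and $k>0$, consider
$$\psi'=\begin{pmatrix}k&q\\ \bar q&-k\end{pmatrix}\psi .$$
Let $\psi^-\sim(e^{kt},0)^T$ as $t\to-\infty$ and $\psi^+\sim(0,e^{-kt})^T$ as $t\to+\infty$. The Wronskian $a=\det(\psi^-,\psi^+)$ is conserved by the noiseless normal-dispersion equation [25].

The ratio $m_-=\psi_2^-/\psi_1^-$ satisfies
$$m_-'=\bar q-2km_--qm_-^2,\qquad\log|a|=\operatorname{Re}\int qm_-\,dt .$$
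Put $s_-=|m_-|/(1-|m_-|^2)$. Then
$$\Bigl(\frac1{1-|m_-|^2}\Bigr)'\le2|q|s_--4ks_-^2\le\frac{|q|^2}{4k}.$$
Thus $|m_-|<1$ everywhere. Integrating the first inequality gives $\|s_-\|\le\|q\|/2k$. Reversing $t$ gives the same bounds for $m_+=\psi_1^+/\psi_2^+$ and the corresponding $s_+$.

By variation of constants, the derivative of $\log a$ in the direction $f$ is
$$\int\frac{fm_--\bar fm_+}{1-m_-m_+}\,dt .$$
For $0\le x,y<1$ we have $\frac{x+y}{1-xy}\le\frac x{1-x^2}+\frac y{1-y^2}$, so the integrand is bounded by $|f|(s_-+s_+)$. Therefore $\mathcal F=2k\log|a|$ satisfies
$$|d\mathcal F(q)[f]|\le2\|q\|\,\|f\| . \tag{18}$$
In particular, $\mathcal F$ extends continuously to $L^2$.

Along a smooth noisy trajectory, $|d\mathcal F/dz|\le2\|q\|\|n\|$. Apply (18) first along the launch error and then along the fiber, using (2). Every output $y$ reachable from $x$ with tolerance $\Delta$ and effort $E$ satisfies
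$$|\mathcal F(y)-\mathcal F(x)|\le\bigl(\|x\|+\Delta+\sqrt{EL}\bigr)^2-\|x\|^2. \tag{19}$$
Nonsmooth inputs and noise follow by approximation.

Now take $k=\sigma A$ and $q=Au$, where $u$ is a compactly supported step function. On a step of value $\alpha\ne0$, put $m_0=(\sqrt{\sigma^2+|\alpha|^2}-\sigma)/\alpha$. Then
$$(m_--m_0)'=-A\bigl(\sigma+\sqrt{\sigma^2+|\alpha|^2}+\alpha m_-\bigr)(m_--m_0).$$
Since $|m_-|<1$, the difference $m_--m_0$ decays at rate at least $\sigma A$. Hence $\mathcal F(Au)/A^2\to\Phi_\sigma(u)$. The bound (18) is uniform in $k$, so this limit extends to every $u\in L^2$.

Apply (19) to $Au_1$ and $Au_2$ with a common output, divide by $A^2$, and pass to the limit. ∎
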